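# Sharp network conditions for the asymptotic normality of the distributed stochastic gradient tracking method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Liu proved that the Polyak-Ruppert average of the distributed stochastic gradient tracking method is asymptotically normal when the network is fixed. We let the number of agents $n$ grow and the spectral gap vanish with the number of iterations $k$. We show that three explicit conditions on the weight matrix are necessary for every agent to satisfy the central limit theorem with the centralized covariance. The same conditions are sufficient on a large class of networks, including all vertex-transitive ones and all those whose spectral gap is at least of the order of the stepsize. For stepsizes of order $k^{-\alpha}$ and a spectral gap bounded below, the exact range is $n=o(k^{4\alpha-1})$. The range known for averaged distributed stochastic gradient descent is $n=o(k^{2\alpha-1})$. As a consequence, each agent can build asymptotically exact confidence regions from its own iterates, even when agents far outnumber iterations.

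*Key words:* asymptotic normality, confidence regions, distributed stochastic optimization, growing networks, stochastic gradient tracking method

## 1 Introduction

Consider $n$ agents on an undirected network who cooperate to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{j=1}^nf_j(x),\qquad f_j(x)=\mathbb E[g_j(x;\zeta_j)].\tag{1}$$

Agent $j$ can sample only the gradient of $g_j$ and communicates only with its neighbors.

Gradient tracking is a standard way to handle the differences between the $f_j$. [10] proves linear convergence with exact gradients, and [12] analyzes the distributed stochastic gradient tracking (DSGT) method. The influence of the network on the optimization error has received much attention: [6] improves the dependence of DSGT on the spectral gap; [14,13] show that the whole spectrum of the weight matrix matters for distributed stochastic gradient descent (DSGD); [1] studies the spectral dependence of the noise in gradient tracking.

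Confidence regions require the limit distribution of the error. [11] obtains it for averaged stochastic approximation, and [2] for DSGD. Our starting point is the theorem of Zhao and Liu [17, Theorem 4]: the averaged DSGT iterate of each agent is asymptotically normal, with the covariance of the centralized method. Directed graphs are treated in [16]. These limits are taken on a fixed network, so they do not say how large or how poorly connected the network may be for a given number of iterations $k$.

Growing networks have been studied for other methods. With stepsizes of order $k^{-\alpha}$, $\alpha\in(1/2,1)$, [5] proves asymptotic normality of the DSGD average over time and agents when $n=o(k^{2\alpha-1})$, and adds a separate one-step correction to admit more agents. [3] gives Berry-Esseen bounds in the same range $n=o(k^{2\alpha-1})$, with the spectral gap treated as a constant. [7] considers federated linear stochastic approximation. [8] decides when the last iterate of one agent is Gaussian, for constant-stepsize DSGD with identical objectives. We know of no necessary and sufficient network condition for averaged iterates with heterogeneous objectives, and of no central limit theorem for DSGT on growing networks.

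This paper provides both. We use the unmodified DSGT iteration and discard an arbitrarily small fraction of the iterates before averaging. The results are the following.

1. We give a nonasymptotic linear expansion of the average of each agent, with constants independent of the network (Theorem 5). On a fixed network it yields [17, Theorem 4], with two moments in place of $p>2$.
2. We identify three spectral conditions that are necessary for asymptotic normality at all agents (Theorem 7). They are also sufficient under a regularity condition (R) on the network (Theorem 6). For a spectral gap bounded below they reduce to $n=o(k^{4\alpha-1})$. This range extends beyond $n=k$ for every $\alpha$ and approaches $k^3$ as $\alpha\to1$.
3. We derive confidence regions that need no additional communication (Theorem 8), and we compute the exact range of $n$ for rings and for tori of dimension two and three.

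Several tools are borrowed. The primal-dual view of gradient tracking appears in [10], and the use of a dissipation inequality to bound an input-output gain is classical [15]. Comparison with a linearized recursion goes back to [11]. It is used on growing networks in [8], where quantities similar to our $\mathbf B_{jj}$ occur. A noise-induced bias that survives heterogeneity correction, as in our third condition, was found for Scaffold in [9]. The main new step is a second moment bound that is sharp in every graph direction, even though the local Hessians do not commute with the weight matrix (Theorem 4).

Section 2 fixes the setting. Section 3 proves asymptotic normality, Section 4 proves the converse, and Section 5 treats confidence regions and examples. Technical proofs are collected in the Supplementary Materials.

## 2 Notation and preliminary conditions

Let $\alpha_t=a/(t+b)^\alpha$ with $a,b>0$ and $\alpha\in(1/2,1)$, and let $\mathbf A=[a_{ij}]$ be the weight matrix.

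**Algorithm 1 (DSGT [12]).** Agent $i$ starts from a deterministic $x_{i,0}$ and $y_{i,0}=\nabla g_i(x_{i,0};\zeta_{i,0})$, and iterates

$$\begin{aligned}x_{i,t+1}&=\sum_ja_{ij}x_{j,t}-\alpha_ty_{i,t},\\ y_{i,t+1}&=\sum_ja_{ij}y_{j,t}+\nabla g_i(x_{i,t+1};\zeta_{i,t+1})-\nabla g_i(x_{i,t};\zeta_{i,t}).\end{aligned}$$

The vectors $(\zeta_{1,t},\dots,\zeta_{n,t})$, $t\ge0$, are independent copies of $(\zeta_1,\dots,\zeta_n)$, and $\mathcal F_t$ is generated by the samples drawn before time $t$. Fix $\theta\in(0,1)$. For a horizon $k$, put

$$\eta=\alpha_k,\qquad m=\lceil\theta k\rceil,\qquad k_0=\lfloor m/2\rfloor,\qquad \hat x_i=\frac1{k-m}\sum_{t=m}^{k-1}x_{i,t}.$$

The number $n\ge2$, the network, the objectives, the sample distributions and the initial points may all depend on $k$. The parameters $d,a,b,\alpha,\theta$ and the constants $\mu,L,p,\nu$ below do not. Positive constants $c,C$ depend only on these parameters. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$.

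Vectors of the agents are stacked in $\mathbb R^{nd}$, on which an $n\times n$ matrix acts through its Kronecker product with $\mathbf I_d$. For $v\in\mathbb R^{nd}$, let $\bar v=\frac1n\sum_jv_j$ and $v^\perp=v-\mathbf 1\otimes\bar v$.

**Assumption 1 (Objective function).** (i) $f$ is $\mu$-strongly convex with minimizer $x^*$. Each $\nabla f_j$ is $L$-Lipschitz, $\|\nabla f_j(x^*)\|\le L$ and $\|x_{j,0}-x^*\|\le L$.

(ii) $\mathbf H_j=\nabla^2f_j(x^*)$ exists, and $r_j(u):=\nabla f_j(x^*+u)-\nabla f_j(x^*)-\mathbf H_ju$ satisfies $\|r_j(u)\|\le L\|u\|^2$.

**Assumption 2 (Stochastic gradient).** The noise $\epsilon(x):=(\nabla g_j(x_j;\zeta_j)-\nabla f_j(x_j))_j$ has mean zero. For some $p\in[2,4]$ and all $v,x\in\mathbb R^{nd}$,

$$\mathbb E|\langle v,\epsilon(\mathbf 1\otimes x^*)\rangle|^p\le L^p\|v\|^p,\qquad \mathbb E\langle v,\epsilon(x)-\epsilon(\mathbf 1\otimes x^*)\rangle^2\le L^2\sum_j\|v_j\|^2\|x_j-x^*\|^2.$$

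**Assumption 3 (Weight matrix and network).** $\mathbf A$ is symmetric and doubly stochastic, its graph is connected, and its eigenvalues are at least $-1+\nu$ for some $\nu\in(0,1]$.

Let $\mathbf W=\mathbf I-\mathbf A$ have eigenvalues $0=\beta_1<\beta_2\le\dots\le\beta_n$, orthogonal eigenvector matrix $\mathbf U$ and pseudoinverse $\mathbf W^+$. The spectral gap is $\delta=\beta_2$. The network enters our bounds through

$$\omega=\min\Big\{\eta,\frac{\delta^2}{\eta}\Big\},\quad \mathbf B=\eta^2(\eta\mathbf I+\mathbf W)^{-1},\quad \mathbf\Gamma=\mathbf W^+\mathbf B\mathbf W^+,\quad Q=\frac1\omega\sum_{j=1}^n\mathbf B_{jj}^{p/2}.$$

We write $\|\xi\|_{\mathbf B}^2=\langle\xi,\mathbf B\xi\rangle$. For $\eta\le1$ and $\beta\ge\delta$,

$$\frac{\eta^2}3\mathbf I\preceq\mathbf B\preceq\eta\mathbf I,\qquad \|\mathbf\Gamma\|\le\frac1\omega,\qquad \omega\le\delta,\qquad \frac{\beta^2}{\eta+\beta}\ge\frac\omega2.\tag{2}$$

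**Assumption 4 (Horizon).** For a sufficiently large constant $K$, we have $k\omega\ge K\log(nk)$. Moreover, either (a) every $f_j$ is $\mu$-strongly convex, or (b) $\delta\ge K\eta$.

**Remark 1.** The constant $K$ depends only on the fixed parameters, and $c,C$ do not depend on $K$. Assumption 4 forces $k$ to be large and $\eta$ to be small. Case (b) allows nonconvex $f_j$.

The Marcinkiewicz-Zygmund and Minkowski inequalities give

$$\Big\|\sum_lX_l\Big\|_{L^p}^2\lesssim\sum_l\|X_l\|_{L^p}^2\quad\text{for independent centered }X_l.\tag{3}$$

For independent agents, Assumption 2 therefore follows from the moment and Lipschitz conditions of [17, Assumption 2], with $L$ free of $n$. For fixed $n$ it follows without independence. The eigenvalue bound in Assumption 3 holds if all $a_{ii}\ge\nu/2$.

The limit covariance is $\Sigma=\mathbf H^{-1}\mathbf S\mathbf H^{-1}$, where

$$\mathbf H=\frac1n\sum_j\mathbf H_j,\qquad \mathbf S=\frac1n\mathrm{Cov}\Big(\sum_j\nabla g_j(x^*;\zeta_j)\Big).$$

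To rewrite the algorithm, let $\mathcal H=\mathrm{diag}(\mathbf H_1,\dots,\mathbf H_n)$, $r(e)=(r_j(e_j))_j$ and $h(e)=\mathcal He+r(e)$. Split the noise at time $t$ into its value $\epsilon_t^*$ at $\mathbf 1\otimes x^*$ and the rest $\epsilon_t'$. Put

$$e_t=x_t-\mathbf 1\otimes x^*,\qquad u_t=h(e_t)+\epsilon_t^*+\epsilon_t',\qquad s_t=y_t-u_t.$$

Then $s_0=(\nabla f_j(x^*))_j$, and

$$e_{t+1}=\mathbf Ae_t-\alpha_t(u_t+s_t),\qquad s_{t+1}=\mathbf As_t-\mathbf Wu_t,\qquad\bar s_t=0.\tag{4}$$

Any solution of the linear system (4), for an arbitrary sequence $u$, is called a *trajectory with input $u$*. Define $q_t=\alpha_t\mathbf W^+s_t-e_t^\perp$, $z_t=(e_t,q_t)$ and $\vartheta_t=\alpha_t/\alpha_{t+1}-1\le1/(t+b)$. Substitution in (4) gives

$$e_{t+1}=e_t-\mathbf W(2e_t+q_t)-\alpha_tu_t,\qquad q_{t+1}=q_t+\mathbf We_t-\vartheta_t(q_{t+1}+e_{t+1}^\perp).\tag{5}$$

Finally, call a vector $h$ *admissible for $e$* at time $t$ if

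$$\|h\|\le L\|e\|,\qquad \langle e,h\rangle+\frac{\langle e,\mathbf We\rangle}{8\alpha_t}\ge\frac\mu2\|e\|^2.$$

In case (a), $h(e)$ and $\mathcal He$ are always admissible. In general, comparing $e$ with $\mathbf 1\otimes\bar e$ and using the strong convexity of $f$ gives

$$\langle e,h(e)\rangle\ge\mu\|e\|^2-\mu\|e^\perp\|^2-2L\|e\|\|e^\perp\|\ge\frac\mu2\|e\|^2-\Big(\mu+\frac{2L^2}\mu\Big)\|e^\perp\|^2,$$

and the same holds for $\mathcal He$. So both are admissible once $\alpha_t\le\delta/K_1$, where $K_1=8(\mu+2L^2/\mu)$. In case (b) this includes all $t\ge k_0$.

## 3 The asymptotic normality of DSGT

We begin with a dissipation inequality. It shows that the network term helps stability even when the stepsize is much larger than the spectral gap. Let $\kappa=\min\{1/10,\ \mu/(24dL^2)\}$.

**Lemma 1.** *Under Assumption 3, there are a constant $t_0$ and quadratic forms $V_t(z)\asymp\|z\|^2$ such that every trajectory satisfies, for $t\ge t_0$,*

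$$V_{t+1}(z_{t+1})\le(1+C\vartheta_t)\Big[V_t(z_t)-\frac14\langle e_t,\mathbf We_t\rangle-\frac{\kappa\delta^2\|q_t\|^2}{2(\alpha_t+\delta)}-2\alpha_t\langle e_t,u_t\rangle+3\kappa\alpha_t\|u_t\|^2\Big].$$

The next lemma measures the response to a perturbation $v$. Write $Tv$ for the sequence $e$ of the trajectory with $z_{k_0}=0$ and input $\mathcal He_t+v_t$. The map $T$ is linear and deterministic.

**Lemma 2.** *Under Assumptions 1, 3 and 4, the following holds with a constant $c_1>0$. Let $k_0\le\tau\le k$ and $0\le\sigma\le c_1\omega$, and set*

$$w_t=(1+\sigma)^{t-\tau},\qquad\|v\|_w^2=\sum_{t=k_0}^{\tau-1}w_t\|v_t\|^2.$$

*Consider a trajectory with input $h_t+v_t$, where $h_t$ is admissible for $e_t$ for $t\ge k_0$.*

*(i) $\|z_\tau\|^2+\eta\|e\|_w^2\lesssim w_{k_0}\|z_{k_0}\|^2+\eta\|v\|_w^2$.*

*(ii) If $z_{k_0}=0$, then $|\langle\xi,e_\tau\rangle|+|\langle\xi,q_\tau\rangle|\lesssim\|\xi\|_{\mathbf B}\|v\|_w$ for all $\xi\in\mathbb R^{nd}$.*

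*(iii) If $v$ vanishes except at one time $t$, then $\|Tv\|_w^2\lesssim w_t\|v_t\|_{\mathbf B}^2$.*

The third lemma says that the early iterations are forgotten.

**Lemma 3.** *Under Assumptions 1–4, DSGT satisfies $(1+c_1\omega)^{k_0-m}\,\mathbb E\|z_{k_0}\|^2\le(nk)^{-2}$.*

These lemmas are proved in Sections A and B of the Supplementary Materials. They lead to a convergence rate in each direction.

**Theorem 4 (Convergence rate of DSGT).** *Under Assumptions 1–4, for $m\le\tau\le k$ and $\xi\in\mathbb R^{nd}$,*

$$\mathbb E\langle\xi,e_\tau\rangle^2+\mathbb E\langle\xi,q_\tau\rangle^2\lesssim(1+Q)\|\xi\|_{\mathbf B}^2.$$

*Proof.* Use the weights with $\sigma=c_1\omega$, so that $\sum_tw_t\lesssim1/\omega$. Put $\phi=T\epsilon^*$, $\psi=T\epsilon'$ and $D=e-\phi-\psi$. All second moments below are finite by Assumptions 1 and 2.

**Step 1: The linear part.** By Lemma 2(ii) with $\sigma=0$, each coordinate of $\phi_{j,t}$ is a linear functional of $\epsilon^*$ with squared norm at most $C\mathbf B_{jj}$. Assumption 2 and (3) give $\mathbb E\|\phi_{j,t}\|^p\lesssim\mathbf B_{jj}^{p/2}$. Hence $\Phi:=\sum_{t,j}w_t\|\phi_{j,t}\|^p$ satisfies $\mathbb E\Phi\lesssim Q$.

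**Step 2: The remainders.** The sequence $D$ belongs to the trajectory with initial state $z_{k_0}$ and input

$$\mathcal HD+r(e)=h(D)+[r(e)-r(D)].$$

Each $r_j$ is $2L$-Lipschitz. For $\iota>0$ and $u,v\in\mathbb R^d$ we claim

$$\|r_j(u+v)-r_j(u)\|\le\iota\|u\|+C_\iota\min\{\|v\|,\|v\|^2\}.$$

If $2L\|v\|\le\iota\|u\|$, this follows from the Lipschitz bound. Otherwise $\|u\|\le2L\|v\|/\iota$, and it follows from Assumption 1(ii) together with the Lipschitz bound. Since $\min\{x,x^2\}^2\le x^p$ for $x\ge0$, we obtain

$$\|r(e)-r(D)\|_w\le\iota\|D\|_w+C_\iota\sqrt\Phi+2L\|\psi\|_w.$$

For a small constant $\iota$, Lemmas 2(i) and 3 now give

$$\mathbb E\|D\|_w^2\lesssim1+Q+\mathbb E\|\psi\|_w^2.$$

The $\epsilon_t'$ are martingale differences with conditional covariance at most $L^2\mathrm{diag}(\|e_{j,t}\|^2\mathbf I_d)$. By orthogonality, Lemma 2(iii) and $\mathbf B_{jj}\le\eta$,

$$\mathbb E\|\psi\|_w^2\lesssim\sum_tw_t\mathbb E\|\epsilon_t'\|_{\mathbf B}^2\lesssim\sum_{t,j}w_t\mathbf B_{jj}\mathbb E\|e_{j,t}\|^2\lesssim Q+\eta\big(\mathbb E\|\psi\|_w^2+\mathbb E\|D\|_w^2\big).$$

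As $\eta$ is small, the last two displays imply $\mathbb E\|\psi\|_w^2+\mathbb E\|D\|_w^2\lesssim1+Q$. Using $\|r(e)\|_w\le\|r(\phi)\|_w+2L\|\psi+D\|_w$ and Step 1, we conclude that

$$\mathbb E\|r(e)\|_w^2\lesssim1+Q,\qquad\max_{j,\ k_0\le t<\tau}w_t\mathbb E\|e_{j,t}\|^2\lesssim1+Q.\tag{6}$$

**Step 3: The directional bound.** From time $k_0$ on, DSGT is the sum of two trajectories with feedback $\mathcal He$. The first starts at $z_{k_0}$ and has $v=0$. By Lemmas 2(i) and 3 and by (2), its contribution to the second moments is at most $C(nk)^{-2}\|\xi\|^2\lesssim\|\xi\|_{\mathbf B}^2$.

The second starts at zero and has $v=\epsilon^*+\epsilon'+r(e)$. By Lemma 2(ii), its contribution to $\langle\xi,e_\tau\rangle$ or to $\langle\xi,q_\tau\rangle$ has the form $\sum_t\langle\ell_t,v_t\rangle$, where the $\ell_t$ are deterministic and $\sum_t\|\ell_t\|^2/w_t\lesssim\|\xi\|_{\mathbf B}^2$. The three parts of $v$ contribute second moments at most

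$$L^2\sum_t\|\ell_t\|^2,\qquad L^2\sum_{t,j}\|\ell_{j,t}\|^2\mathbb E\|e_{j,t}\|^2,\qquad\mathbb E\|r(e)\|_w^2\sum_t\frac{\|\ell_t\|^2}{w_t}.$$

By (6), each is at most $C(1+Q)\|\xi\|_{\mathbf B}^2$. □

The second equation in (5) makes the disagreement between agents telescope. For $J=\{t_1,\dots,t_2-1\}$, every trajectory satisfies

$$\Big\langle\xi,\sum_{t\in J}e_t^\perp\Big\rangle=\Big\langle\mathbf W^+\xi,\ q_{t_2}-q_{t_1}+\sum_{t\in J}\vartheta_t(q_{t+1}+e_{t+1})\Big\rangle.\tag{7}$$

The proof in [17] bounds the disagreement term by term and so does not use this cancellation.

**Theorem 5 (Linear expansion).** *Under Assumptions 1–4, for every agent $i$ and every interval $J\subseteq\{m,\dots,k-1\}$,*

$$\sqrt{\frac nk}\ \mathbb E\Big\|\sum_{t\in J}\big(x_{i,t}-x^*+\mathbf H^{-1}\bar\epsilon_t^*\big)\Big\|\lesssim(1+Q)\Big(\frac1{\sqrt{k\omega}}+\sqrt{\frac{n\mathbf\Gamma_{ii}}k}+\sqrt{\frac kn}\operatorname{tr}\mathbf B\Big).\tag{8}$$

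*Proof.* Averaging (4) over the agents gives $\bar e_{t+1}=\bar e_t-\alpha_t\bar u_t$. With $\bar r_t=\frac1n\sum_jr_j(e_{j,t})$, this reads

$$\mathbf He_{i,t}+\bar\epsilon_t^*=\frac{\bar e_t-\bar e_{t+1}}{\alpha_t}+\mathbf He_{i,t}^\perp-\frac1n\sum_j\mathbf H_je_{j,t}^\perp-\bar\epsilon_t'-\bar r_t.$$

We sum over $J$ and bound the five terms on the right in $L^1$, suppressing factors of at most $1+Q$.

Theorem 4 gives $\mathbb E\|\bar e_t\|^2\lesssim\eta/n$. Summation by parts therefore bounds the first term by $C/\sqrt{n\eta}\le C/\sqrt{n\omega}$.

Since $\sum_J\vartheta_t\lesssim1$, Theorem 4 and (7) give $\mathbb E\langle\xi,\sum_Je_t^\perp\rangle^2\lesssim\langle\xi,\mathbf\Gamma\xi\rangle$. This bounds the second term by $C\sqrt{\mathbf\Gamma_{ii}}$. Each coordinate of the third term corresponds to a vector $\xi$ with $\|\xi\|^2\le L^2/n$. By (2), that term is at most $C/\sqrt{n\omega}$.

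Theorem 4 also gives $\mathbb E\|e_t\|^2\lesssim\operatorname{tr}\mathbf B\le n\eta$. The fourth term is a martingale, so it is at most $C\sqrt{k\eta/n}$. This is at most $C/\sqrt{n\eta}$ because $k\eta^2\lesssim1$. By Assumption 1(ii), the fifth term is at most $C(k/n)\operatorname{tr}\mathbf B$.

Multiplying by $\sqrt{n/k}$ and using $\|\mathbf H^{-1}\|\le1/\mu$ gives (8). □

The three terms in (8) suggest the following conditions as $k\to\infty$:

$$\textbf{(C1)}\ \ \frac{k\delta^2}{\eta\log k}\to\infty,\qquad\textbf{(C2)}\ \ \frac nk\max_i\mathbf\Gamma_{ii}\to0,\qquad\textbf{(C3)}\ \ \sqrt{\frac kn}\operatorname{tr}\mathbf B\to0.$$

To control $Q$ we use the regularity condition

$$\textbf{(R)}\qquad\eta=\mathcal O(\delta)\qquad\text{or}\qquad n\sum_j\mathbf B_{jj}^2=\mathcal O\big((\operatorname{tr}\mathbf B)^2\big).$$

The first alternative allows an arbitrary topology. The second holds for every vertex-transitive weighted network, whatever its gap, because all $\mathbf B_{jj}$ are then equal.

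**Theorem 6 (Asymptotic normality of DSGT).** *Let Assumptions 1, 2 (with $p=4$) and 3 hold, and let $\mathbf S\succeq\mu\mathbf I_d$. Suppose that every $f_j$ is $\mu$-strongly convex, or that $\eta/\delta\to0$. If (R) and (C1)–(C3) hold, then for every choice of agents $i=i_k$,*

$$\sqrt{n(k-m)}\ \Sigma^{-1/2}(\hat x_i-x^*)\xrightarrow{d}N(\mathbf 0,\mathbf I_d).\tag{9}$$

*Proof.* For $\eta\le1$ we have $\mathbf\Gamma_{ii}\ge(1-1/n)\eta^2/12$. So (C2) gives $n\eta^2/k\to0$, and $\log n=\mathcal O(\log k)$. Together with (C1) this yields $k\omega/\log(nk)\to\infty$. Thus Assumption 4 holds for large $k$.

We next show that $Q\to0$. Under the second alternative of (R), condition (C3) gives

$$Q=\mathcal O\big((\operatorname{tr}\mathbf B)^2/(n\omega)\big)=o\big(1/(k\omega)\big).$$

Under the first alternative, $\eta=\mathcal O(\omega)$. Jensen's inequality gives

$$\Big(\mathbf B_{jj}-\frac\eta n\Big)^3=\Big(\sum_{l\ge2}\frac{\mathbf U_{jl}^2\,\eta^2}{\eta+\beta_l}\Big)^3\le\sum_{l\ge2}\frac{\mathbf U_{jl}^2\,\eta^6}{(\eta+\beta_l)^3}\le\eta^4\mathbf\Gamma_{jj}.$$

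By (C2) and (C3), for large $k$,

$$\sum_j\mathbf B_{jj}^2\le\Big(\frac\eta n+\Big(\frac{\eta^4k}n\Big)^{1/3}\Big)\operatorname{tr}\mathbf B\le\eta^2+\eta\Big(\frac{n\eta^2}k\Big)^{1/6}=o(\eta).$$

So $Q\to0$ in both cases, and the right side of (8) tends to zero. The vectors $\sqrt n\,\Sigma^{-1/2}\mathbf H^{-1}\bar\epsilon_t^*$ are independent and centered, with identity covariance and bounded fourth moments. Lyapunov's central limit theorem gives (9). □

Conditions (C1)–(C3) do not involve $\theta$. By a diagonal argument, (9) persists when $\theta=\theta_k$ tends to zero slowly enough. Each agent then attains the covariance $\Sigma/(nk)$ of the centralized method that uses all $nk$ samples. Some burn-in is unavoidable when $n\gtrsim k$, since an initial error of order one shifts the full average by order $1/k$.

**Remark 2.** Suppose the problem and the network are fixed, and take $p=2$. Then Assumption 4(b) holds for large $k$ and $Q=\mathcal O(1)$. The right side of (8) is $\mathcal O(k^{(\alpha-1)/2}+k^{1/2-\alpha})$. Summing over the horizons $k,\lceil k/2\rceil,\dots$ with $\theta=1/2$ gives the same bound for $J=\{0,\dots,k-1\}$. The classical central limit theorem then gives the conclusion of [17, Theorem 4] with only two moments. That theorem assumes neither symmetry of $\mathbf A$ nor Assumption 1(ii) for the individual agents. Section D of the Supplementary Materials removes both requirements on a fixed network.

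## 4 Necessity of the network conditions

Each condition excludes a different failure. Without (C1), the initial differences between the agents are not forgotten. Without (C2), disagreement inflates the variance. Without (C3), local fluctuations pass through the nonlinearity of the gradient and create a bias.

**Theorem 7 (Necessity).** *Fix a sequence of networks satisfying Assumption 3. Consider the sequences of scalar problems that have $\mu$-strongly convex $f_j$ and independent additive $N(0,1)$ gradient noise, and that satisfy Assumption 1, for some constants $\mu,L$. If (9) holds for all of them and for every choice of agents, then (C1), (C2) and (C3) hold.*

*Proof.* **Step 1: Condition (C2).** Take $\nabla g_j(x;\zeta_j)=x+\zeta_j$ and $x_0=0$. In the eigenbasis of $\mathbf W$, system (4) splits into independent scalar systems. Let $\Psi(\beta)$ be the variance of $\sum_{t=m}^{k-1}e_t$ in the system with eigenvalue $\beta$. Then $\sqrt{n(k-m)}\,\hat x_i$ is centered Gaussian with variance

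$$\frac1{k-m}\Big(\Psi(0)+n\sum_{l\ge2}\mathbf U_{il}^2\Psi(\beta_l)\Big).$$

For $\beta=0$ we have $e_t+\zeta_t=(e_t-e_{t+1})/\alpha_t$ and the classical bound $\mathbb Ee_t^2\lesssim\alpha_t$. Summation by parts gives $\Psi(0)/(k-m)\to1$.

Put $G_l=\eta^2/(\beta_l^2(\eta+\beta_l))$. Lemma C.1 of the Supplementary Materials gives $\Psi(\beta_l)\gtrsim\min\{k,G_l\}$. So (9) forces

$$\max_i\ n\sum_{l\ge2}\mathbf U_{il}^2\min\{1,G_l/k\}\to0.$$

Averaging over $i$ shows that all $G_l<k$ for large $k$. The display then becomes (C2).

**Step 2: Condition (C1).** Suppose that $k\delta^2/\eta\le K'\log k$ along a subsequence, to which we restrict attention. Then $\delta/\eta\to0$. Choose $\Lambda\ge\max\{1,8K'\}$ with $\Lambda\alpha_t\ne1$ for all $t$, and choose $t_1$ with $\Lambda\alpha_{t_1}\le1/2$. Let $v$ be an eigenvector for $\delta$ with $\max_j|v_j|=v_i=1$. Take

$$\nabla g_j(x;\zeta_j)=\Lambda x+(Y_0-\Lambda X_0)v_j+\zeta_j,\qquad x_0=X_0v.$$

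Then $x^*=0$, $\mathbb Ex_t=X_tv$ and $\mathbb Ey_t=Y_tv$, where

$$X_{t+1}=(1-\delta)X_t-\alpha_tY_t,\qquad Y_{t+1}=(1-\delta-\Lambda\alpha_t)Y_t-\Lambda\delta X_t.$$

The determinant $(1-\delta)^2-\Lambda\alpha_t$ of this map stays away from zero for $t<t_1$ and large $k$. We can therefore choose a bounded $(X_0,Y_0)$ with $(X_{t_1},Y_{t_1})=(1,0)$.

For $t\ge t_1$ put $\rho_t=1+\alpha_tY_t/(\delta X_t)$. Then $\rho_{t_1}=1$ and

$$X_{t+1}=(1-\delta\rho_t)X_t,\qquad1-\rho_{t+1}=\frac{1-\delta-(1-\delta-\Lambda\alpha_t)\rho_t}{(1+\vartheta_t)(1-\delta\rho_t)}.$$

If $\rho_t\in[0,1]$ and $\delta\le1/2$, the numerator lies in $[0,1-\delta]$ and the denominator in $[1-\delta,1+\vartheta_t]$. By induction, $X_t>0$, $\rho_t\in[0,1]$ and

$$\rho_{t+1}\le(1-\Lambda\alpha_t)\rho_t+\delta+\vartheta_t.$$

Divide by $\alpha_t$ and sum by parts, using $\vartheta_t/\alpha_t=1/\alpha_{t+1}-1/\alpha_t$. This gives $\Lambda\sum_{t=t_1}^{k-1}\rho_t\le(2+k\delta)/\eta$. Hence, for $t_1\le t\le k$,

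$$X_t\ge\exp\Big(-2\delta\sum_{l=t_1}^{k-1}\rho_l\Big)\gtrsim k^{-2K'/\Lambda}\ge k^{-1/4}.$$

The Gaussian variable $\sqrt{n(k-m)}\,\hat x_i$ has a mean tending to infinity, which contradicts (9).

**Step 3: Condition (C3).** Take $x_0=0$ and $\nabla g_j(x;\zeta_j)=x+\chi(x)+\zeta_j$ with $\chi(x)=\sin^2(x/2)$. Then $x^*=0$, $r_j=\chi\ge0$ and $f_j''\in[1/2,3/2]$. By Steps 1 and 2, Assumption 4(a) holds for large $k$, as in the proof of Theorem 6.

Here $h(e)-h(e')$ is admissible for $e-e'$, so Lemma 2 applies to differences of trajectories. By Lemmas 2(i) and 3, restarting from $z_{k_0}=0$ with the same noise changes each $e_t$, $m\le t\le k$, by $\mathcal O(1/(nk))$ in $L^2$. This does not affect (9), so we assume $z_{k_0}=0$.

Let $Z_i=\sqrt{n/k}\sum_{t=m}^{k-1}e_{i,t}$. Apply Lemma 2 with $\sigma=0$ to two noise sequences, using (i) for the network average, and (ii) with (7) for the disagreement. This shows that $Z_i$ is a Lipschitz function of the noise, with constant $C(1+\sqrt{n\mathbf\Gamma_{ii}/k})=\mathcal O(1)$.

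By the Gaussian Poincaré inequality, the variance of a Lipschitz function of a standard normal vector is at most the squared Lipschitz constant. Thus $\operatorname{Var}Z_i=\mathcal O(1)$. Together with (9), this makes $Z_i$ bounded in $L^2$, and therefore

$$\max_i|\mathbb EZ_i|\to0.\tag{10}$$

We now bound the mean from the other side. We have $\mathbb E\bar e_{t+1}=(1-\alpha_t)\mathbb E\bar e_t-\alpha_t\mathbb E\bar r_t$ with $\bar r_t\ge0$. Let $m'=\lfloor(m+k)/2\rfloor$. For $m\le l\le m'$ and large $k$,

$$\sum_{t=l+1}^{k-1}\alpha_l\prod_{l<l'<t}(1-\alpha_{l'})\ge1-\prod_{l<l'<k}(1-\alpha_{l'})\ge\frac12.$$

Hence $-\sum_{t=m}^{k-1}\mathbb E\bar e_t\ge\frac12\sum_{t=m}^{m'}\mathbb E\bar r_t$.

Let $\phi=T\epsilon^*$. It is centered Gaussian with $\operatorname{Var}\phi_{j,t}\lesssim\mathbf B_{jj}\le\eta$. By Lemma C.1, for $m\le t\le k$,

$$\sum_j\mathbb E\chi(\phi_{j,t})=\frac12\sum_j\big(1-\exp(-\operatorname{Var}\phi_{j,t}/2)\big)\gtrsim\mathbb E\|\phi_t\|^2\gtrsim\operatorname{tr}\mathbf B.$$

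The difference $D=e-\phi$ has input $h(e)-h(\phi)+r(\phi)$. So Lemma 2(i) with $\sigma=0$ gives

$$\sum_{t=k_0}^{k-1}\mathbb E\|D_t\|^2\lesssim k\sum_j\mathbf B_{jj}^2\le k\eta\operatorname{tr}\mathbf B.$$

Since $\sqrt\chi$ is $\frac12$-Lipschitz, $\chi(e_{j,t})\ge\frac12\chi(\phi_{j,t})-\frac14D_{j,t}^2$. As $\eta\to0$, it follows that $\sum_{t=m}^{m'}\mathbb E\bar r_t\gtrsim(k/n)\operatorname{tr}\mathbf B$. Consequently

$$-\frac1n\sum_i\mathbb EZ_i\gtrsim\sqrt{\frac kn}\operatorname{tr}\mathbf B,$$

and (10) yields (C3). □

Under (R), Theorems 6 and 7 show that (C1)–(C3) are equivalent to the validity of (9) over the whole problem class. Theorems 5 and 7 do not use (R). We do not know whether it can be dropped from Theorem 6.

## 5 Confidence regions and examples

### 5.1 Batch-means method

Because Theorem 5 holds on every subinterval, we can cancel the unknown covariance with a fixed number of batches. This device comes from simulation output analysis [4] and was applied to stochastic gradient descent in [18].

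Fix $M>d$. Agent $i$ takes $M$ consecutive batches of length $k_1=\lfloor(k-m)/M\rfloor$ in $\{m,\dots,k-1\}$ and computes the batch means $\hat X_1,\dots,\hat X_M$ of its iterates. Let

$$\hat X=\frac1M\sum_l\hat X_l,\qquad\hat{\mathbf C}=\frac1{M-1}\sum_l(\hat X_l-\hat X)(\hat X_l-\hat X)^\intercal.$$

**Theorem 8 (Confidence region).** *Under the hypotheses of Theorem 6, let $F_P$ be the $P$-quantile of the $F(d,M-d)$ distribution. Uniformly over the agents,*

$$\mathbb P\Big(M(\hat X-x^*)^\intercal\hat{\mathbf C}^{-1}(\hat X-x^*)\le\frac{d(M-1)}{M-d}F_P\Big)\to P.$$

*Proof.* By Theorem 5 and the proof of Theorem 6, the vectors $\sqrt{nk_1}\,\Sigma^{-1/2}(\hat X_l-x^*)$ converge jointly to $M$ independent standard normal vectors, for any choice of agents. The statistic is invariant under this linear transformation and is almost surely continuous at the limit. It therefore converges to Hotelling's distribution, which is $\frac{d(M-1)}{M-d}F(d,M-d)$. □

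The agent needs no Hessians, no extra messages, and no knowledge of $n$ or $\mathbf A$.

### 5.2 Examples

All networks in Table 1 satisfy (R), so each listed range is necessary and sufficient in the sense of Theorems 6 and 7.

**Table 1.** Exact range of validity of (9). Rings and tori carry lazy nearest-neighbor weights.

| Network | Range |
|---|---|
| Spectral gap bounded below | $n=o(k^{4\alpha-1})$ |
| Ring | $n=o\big((k^{1+\alpha}/\log k)^{1/4}\big)$ |
| Two-dimensional torus | $n=o\big((k^{1+\alpha}/\log k)^{1/2}\big)$ |
| Three-dimensional torus | $n=o\big(\min\{(k^{1+\alpha}/\log k)^{3/4},\ k^{4\alpha-1}\}\big)$ |
| $\mathbf W=\eta(\mathbf I-\mathbf 1\mathbf 1^\intercal/n)$ | $n=o\big(\min\{k^{1-\alpha},\ k^{2\alpha-1}\}\big)$ |

In the first row, $\mathbf\Gamma_{ii}\asymp\eta^2$ and $\operatorname{tr}\mathbf B-\eta\asymp n\eta^2$, so (C3) decides.

On a torus of dimension $d'\le3$, the eigenvalues are of order $\|l\|^2n^{-2/d'}$ for lattice points $l$. Hence $\delta\asymp n^{-2/d'}$ and $n\mathbf\Gamma_{ii}=\operatorname{tr}\mathbf\Gamma\lesssim\eta/\delta^2$, so (C1) implies (C2). For $d'=1,2,3$, the quantity $\operatorname{tr}\mathbf B-\eta$ is respectively $\mathcal O(n\eta^{3/2})$, $\mathcal O(n\eta^2\log n)$ and of exact order $n\eta^2$. So (C1) also implies (C3) when $d'\le2$.

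In the last row, $\mathbf\Gamma_{ii}\asymp1/\eta$ and $\operatorname{tr}\mathbf B\asymp n\eta$, so (C2) decides when $\alpha>2/3$. Thus none of the three conditions is redundant.

The gain in the first row comes from gradient tracking and cannot be obtained by burn-in alone. Consider DSGD, $x_{i,t+1}=\sum_ja_{ij}x_{j,t}-\alpha_t\nabla g_i(x_{i,t};\zeta_{i,t})$, with $\mathbf A=\frac12(\mathbf I+\mathbf 1\mathbf 1^\intercal/n)$ and $x_0=0$. Take $\nabla g_j=x-v_j+\zeta_j$ with standard normal noise, $v_j=\pm1$ and $\bar v=0$. Then $\mathbb Ex_t=X_tv$ with $X_{t+1}=(\frac12-\alpha_t)X_t+\alpha_t$, so $X_t\sim2\alpha_t$. Each $\hat x_i$ has a bias of order $\eta$, and (9) requires $n=o(k^{2\alpha-1})$.

# Supplementary Materials

## A Proof of Lemma 1

We define $V_t$ as a sum over the scalar coordinates in an eigenbasis of $\mathbf W$. Fix a coordinate with eigenvalue $\beta$, state $z=(e,q)$ and input $u$. If $\beta=0$, then $q=0$. Let

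$$z^+=z+\Delta,\qquad\Delta=\big(-\beta(2e+q)-\alpha_tu,\ \beta e\big).$$

This is the update (5) without the term in $\vartheta_t$. Put $\beta_*=\kappa/24$, and choose $t_0$ so large that $\alpha_t\le\beta_*$ for $t\ge t_0$. We show that

$$V_t(z^+)\le V_t(z)-\frac\beta4e^2-\frac{\kappa\beta^2}{2(\alpha_t+\beta)}q^2-2\alpha_teu+3\kappa\alpha_tu^2.\tag{A.1}$$

**Case 1: $\beta\le\beta_*$.** Let $V_t(z)=e^2+q^2+2\lambda_teq$ with $\lambda=\lambda_t=\kappa\beta/(\alpha_t+\beta)\le1/10$. Expanding,

$$V_t(z^+)-V_t(z)=-(4-2\lambda)\beta e^2-4\lambda\beta eq-2\lambda\beta q^2-2\alpha_teu-2\lambda\alpha_tqu+V_t(\Delta).$$

Since $\lambda\alpha_t\le\kappa\beta$, Young's inequality gives

$$4\lambda\beta|eq|\le\tfrac12\lambda\beta q^2+8\lambda\beta e^2,\qquad2\lambda\alpha_t|qu|\le\tfrac12\lambda\beta q^2+2\kappa\alpha_tu^2.$$

Also $\beta^2=(\alpha_t+\beta)\lambda\beta/\kappa\le\lambda\beta/12$, so

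$$V_t(\Delta)\le2\|\Delta\|^2\le26\beta^2e^2+6\beta^2q^2+6\alpha_t^2u^2\le\beta e^2+\tfrac12\lambda\beta q^2+\kappa\alpha_tu^2.$$

Adding these bounds proves (A.1).

**Case 2: $\beta>\beta_*$.** Write $z^+=\mathbf Mz-\alpha_t(u,0)$, where

$$\mathbf M=(1-\beta)\mathbf I_2-\beta\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$

The last matrix has square zero, and $|1-\beta|\le1-\min\{\beta_*,\nu\}$. Hence $V_t(z):=\sum_{l\ge0}\|\mathbf M^lz\|^2$ satisfies $V_t(z)\asymp\|z\|^2$ and $V_t(\mathbf Mz)=V_t(z)-\|z\|^2$. It follows that

$$V_t(z^+)+2\alpha_teu\le V_t(z)-\|z\|^2+C\alpha_t\|z\||u|+C\alpha_t^2u^2\le V_t(z)-\tfrac12\|z\|^2+C\alpha_t^2u^2.$$

Since $\beta\le2$, this gives (A.1) after increasing $t_0$.

In both cases (5) gives $\|z_{t+1}-z^+\|\le2\vartheta_t\|z^+\|$. In Case 1 we also have $|\lambda_{t+1}-\lambda_t|\le\vartheta_t$. Thus $V_{t+1}(z_{t+1})\le(1+C\vartheta_t)V_t(z^+)$. The lemma follows by summing over the coordinates, because $\beta^2/(\alpha_t+\beta)$ increases in $\beta$. □

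## B Proofs of Lemmas 2 and 3

We abbreviate $V_t=V_t(z_t)$. On $[k_0,k]$ we have $\eta\le\alpha_t\lesssim\eta$ and $\vartheta_t\lesssim1/k$.

*Proof of Lemma 2.* (i) Admissibility gives

$$\tfrac14\langle e_t,\mathbf We_t\rangle+2\alpha_t\langle e_t,h_t\rangle\ge\mu\alpha_t\|e_t\|^2.$$

Each of $2|\langle e_t,v_t\rangle|$ and $3\kappa\|h_t+v_t\|^2$ is at most $\frac\mu4\|e_t\|^2+C\|v_t\|^2$. By Lemma 1 and (2),

$$V_{t+1}\le\Big(1+\frac Ck\Big)\Big[V_t-\frac{\mu\eta}2\|e_t\|^2-c\omega\|q_t\|^2+C\eta\|v_t\|^2\Big].$$

Since $\eta\ge\omega$ and $k\omega$ is large, there is a constant $c_1\in(0,\nu/4]$ such that

$$V_{t+1}\le(1-c_1\omega)V_t-\frac{\mu\eta}4\|e_t\|^2+C\eta\|v_t\|^2.$$

Multiply by $w_{t+1}$, use $(1-c_1\omega)w_{t+1}\le w_t$, and sum over $t$.

(ii) We use a filter bound. Let $\varrho\in(0,1]$ with $\varrho\ge\sigma$. If $X_{k_0}=0$ and $\|X_{t+1}\|\le(1-\varrho)\|X_t\|+\|F_t\|$, then

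$$\varrho\|X\|_w+\sqrt\varrho\,\|X_\tau\|\lesssim\|F\|_w.\tag{B.1}$$

Indeed, $\sqrt{w_t}\|X_t\|$ satisfies a recursion of the same form with factor $1-\varrho/2$. Young's convolution inequality and the Cauchy-Schwarz inequality then give the two bounds.

Project the trajectory onto the eigenspace of an eigenvalue $\beta$, and let $Y_\beta=\|e\|_w+\|u\|_w$ for the projected sequences. By (i), $\sum_\beta Y_\beta^2\lesssim\|v\|_w^2$.

If $\beta=0$, then $s=0$. Otherwise $|1-\beta|\le1-\nu\beta/2$, and (B.1) applied to the second equation of (4) gives $\|s\|_w\lesssim Y_\beta$. Next write

$$e_{t+1}=(1-\beta-\eta)e_t+[\eta e_t-\alpha_t(u_t+s_t)].$$

For $\eta\le\nu/2$ we have $|1-\beta-\eta|\le1-\nu(\eta+\beta)/4$. So (B.1) gives

$$\|e\|_w\lesssim\frac{\eta Y_\beta}{\eta+\beta},\qquad\|e_\tau\|\lesssim\frac{\eta Y_\beta}{\sqrt{\eta+\beta}}.$$

For $\beta>0$, the identity $q_t=\alpha_ts_t/\beta-e_t$ now gives $\|q\|_w\lesssim\eta Y_\beta/\beta$. Let $\gamma=\beta^2/(\eta+\beta)$, so that $\gamma\ge\omega/2\gtrsim\vartheta_t$. By (5),

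$$q_{t+1}=\Big(1-\frac\gamma2\Big)q_t+\Big[\frac\gamma2q_t+\beta e_t-\frac{\vartheta_t\alpha_{t+1}}\beta s_{t+1}\Big].$$

Since $\|s_{t+1}\|\le\|s_t\|+2\|u_t\|$, the bracket has $w$-norm at most $C\gamma\eta Y_\beta/\beta$. So (B.1) gives

$$\|q_\tau\|\lesssim\frac{\sqrt\gamma\,\eta Y_\beta}\beta=\frac{\eta Y_\beta}{\sqrt{\eta+\beta}}.$$

The Cauchy-Schwarz inequality over the eigenspaces proves (ii).

(iii) Let $e^\circ$ belong to the trajectory with zero initial state and input $\mu e^\circ+v$. Its projections onto the eigenspaces are themselves trajectories. For the projection with eigenvalue $\beta$ we have $V_{t+1}\lesssim\eta^2\|v_t\|^2$, where $v_t$ is also projected. After decreasing $c_1$ if necessary, Lemma 1 gives

$$V_{l+1}\le(1-c_1\omega)V_l-c(\eta+\beta)\|e_l^\circ\|^2\qquad(l>t).$$

Summing over $l$ as in (i), and then over the eigenspaces, yields $\|e^\circ\|_w^2\lesssim w_t\|v_t\|_{\mathbf B}^2$.

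By the definition of $T$, we have $e^\circ=T(v+(\mu\mathbf I-\mathcal H)e^\circ)$. Hence

$$Tv=e^\circ+T\big((\mathcal H-\mu\mathbf I)e^\circ\big),$$

and (i) gives $\|Tv\|_w\lesssim\|e^\circ\|_w$. □

*Proof of Lemma 3.* Since $\delta\ge\omega\ge1/k$, we have $\|z_0\|^2\lesssim nk^2$. Assumptions 1 and 2 give

$$\mathbb E[u_t\mid\mathcal F_t]=h(e_t),\qquad\mathbb E[\|u_t\|^2\mid\mathcal F_t]\le3dL^2(\|e_t\|^2+n).$$

As $t_0$ is a constant, (5) implies $\mathbb E\|z_{t_0}\|^2\lesssim nk^2$.

Let $\mathcal T=\emptyset$ in case (a), and $\mathcal T=\{t:\alpha_t>\delta/K_1\}$ in case (b). Outside $\mathcal T$ the vector $h(e_t)$ is admissible. Since $9\kappa dL^2\le\mu$, Lemma 1 gives

$$\mathbb EV_{t+1}\le(1+C\vartheta_t)\big[(1+C\alpha_t1_{\{t\in\mathcal T\}})\mathbb EV_t+Cn\big]\qquad(t\ge t_0).$$

In case (b) we have $\omega=\eta$, and $t\in\mathcal T$ implies $t+b<(K_1/K)^{1/\alpha}(k+b)$. So in both cases

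$$\sum_{t\in\mathcal T}\alpha_t\lesssim1+K^{-(1-\alpha)/\alpha}k\omega.$$

Moreover $\prod_{t<k}(1+C\vartheta_t)$ is bounded by a fixed power of $k$. Therefore

$$(1+c_1\omega)^{k_0-m}\mathbb E\|z_{k_0}\|^2\le(nk)^C\exp\big(-(c-CK^{-(1-\alpha)/\alpha})k\omega\big).$$

For large $K$, the bound $k\omega\ge K\log(nk)$ makes this at most $(nk)^{-2}$. □

## C A variance lower bound

**Lemma C.1.** *Let $\beta\in[0,2]$, and let $\zeta_t$ be independent $N(0,1)$ variables. Consider*

$$e_{t+1}=(1-\beta)e_t-\alpha_t(u_t+s_t),\qquad s_{t+1}=(1-\beta)s_t-\beta u_t,\qquad u_t=e_t+\zeta_t,$$

*started from zero at a time not later than $k_0$. For large $k$, uniformly in $\beta$ and in $m\le\tau\le k$,*

$$\operatorname{Var}e_\tau\gtrsim\frac{\eta^2}{\eta+\beta},\qquad\text{and, if }\beta>0,\qquad\operatorname{Var}\sum_{t=m}^{k-1}e_t\gtrsim\min\Big\{k,\frac{\eta^2}{\beta^2(\eta+\beta)}\Big\}.$$

*Proof.* A linear functional $\ell(\zeta)$ has variance at least $\ell(v)^2/\sum_tv_t^2$ for every deterministic $v\ne0$. For $\beta>1$, a unit impulse at time $\tau-1$ or $k-2$ gives the lower bound $\eta^2$, which suffices.

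Let $\beta\le1$. We choose $v$ supported on $R$ consecutive times starting at $t_1$, such that $u_{t_1+l}=1+\beta l$ for $0\le l<R$. At these times $s_{t_1+l}=-\beta l$ and $u_t+s_t=1$. Therefore

$$-e_{t_1+l}\asymp\eta\min\{l,1/\beta\}\quad(0\le l\le R),\qquad|v_t|=|u_t-e_t|\lesssim1+\beta R+\eta\min\{R,1/\beta\}.$$

For the first claim take $R=\lceil1/(\eta+\beta)\rceil$ and $t_1=\tau-R\ge k_0$. Then $|v_t|\lesssim1$ and $|e_\tau|\gtrsim\eta R$, so the variance is at least $c\eta^2R$.

For the second claim let $\gamma=\beta^2/(\eta+\beta)$, $R=\min\{k-m,\lceil2/\gamma\rceil\}\ge2$ and $t_1=k-R$. The sum then has absolute value at least $c\eta R\min\{R,1/\beta\}$.

If $\beta R<1$, then $R=k-m$. The variance is at least $c\eta^2R^3/(1+\eta R)^2\gtrsim k$.

If $\beta R\ge1$, then $|v_t|\lesssim(\eta+\beta)/\beta$, and the variance is at least $cR\eta^2/(\eta+\beta)^2$. For $R=\lceil2/\gamma\rceil$ this is at least $c\eta^2/(\beta^2(\eta+\beta))$. Otherwise $R=k-m$ and $\gamma\lesssim1/k$. Since $k\eta\to\infty$, this forces $\beta\le\eta$, and the variance is at least $ck$. □

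## D The fixed network case

We complete Remark 2. The problem and the network are fixed, $p=2$, and constants may depend on both.

First let $\mathbf A$ be doubly stochastic with $\rho=\|\mathbf A-\mathbf 1\mathbf 1^\intercal/n\|<1$, as in [17], but not necessarily symmetric. The subspace $\{\bar v=0\}$ and its orthogonal complement are invariant, and $\mathbf W$ is invertible on the former. So (5) remains valid, and (7) holds with $(\mathbf W^+)^\intercal$. Use $\mathbf I-\mathbf 1\mathbf 1^\intercal/n$ in place of $\mathbf W$ in the definitions of $\delta,\mathbf B,\mathbf\Gamma$ and in the form $\langle e,\mathbf We\rangle$.

In Lemma 1, treat $\{\bar v=0\}$ as a single block in Case 2. There

$$\mathbf M=\begin{pmatrix}\mathbf A&0\\0&\mathbf A\end{pmatrix}-\begin{pmatrix}\mathbf W&\mathbf W\\-\mathbf W&-\mathbf W\end{pmatrix}.$$

The two matrices commute, the first has norm at most $\rho$ on this block, and the second has square zero. Hence $\sum_l\|\mathbf M^l\|^2<\infty$, as required.

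In Lemma 2(ii), define $Y$ for this block as $Y_\beta$ was defined, and apply (B.1) with $\varrho=1-\rho$ to both equations of (4). This gives $\|s_\tau\|\lesssim Y$ and $\|e_\tau^\perp\|\lesssim\eta Y$, hence $\|q_\tau\|\lesssim\eta Y$. The other arguments are unchanged, with the two invariant subspaces in place of the eigenspaces.

Second, suppose that the expansion in Assumption 1(ii) is known only for $f$. Put $\mathbf H_j=\nabla^2f(x^*)$ for all $j$. Then $r_j$ is $2L$-Lipschitz with $r_j(0)=0$, and for $p=2$ the proof of Theorem 4 needs nothing more. In Theorem 5 we use instead

$$\|\bar r_t\|\lesssim\|\bar e_t\|^2+\|e_t^\perp\|.$$

By Theorem 4, the expectation of the right side is $\mathcal O(\eta)$, as before. The bound in Remark 2 therefore holds under the hypotheses of [17, Theorem 4], with $p=2$.
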